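\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\ord}{\mathcal{O}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{Forgetting Layers Determine the Memory\\ of Hybrid Mamba and Unitary SSMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stacks that interleave Mamba with adaptive unitary state space (AUSSM) layers are known to recognize every solvable regular language at logarithmic precision. We determine how many Mamba layers this takes and what it costs to use fewer. Every solvable language with an $n$-state automaton is recognized with $n-1$ Mamba layers, and no smaller number suffices in general, however many unitary layers are added. For each $n\ge2$ we give an $n$-state star-free language for which a hybrid with $m\le n-2$ Mamba layers needs $\Theta(T^{1/(m+1)})$ bits of state on inputs of length $T$. The same tight bound holds for every non-solvable regular language, every $m$, and every fixed depth of at least $m+2$. The exponent thus depends only on the number of layers that can forget. The lower bounds use no complexity assumption, allow arbitrary measurable maps between layers, and apply to any computation that tolerates rounding errors in its stored state.
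\end{abstract}

\section{Introduction}

Many state space models (SSMs) owe their efficiency to a diagonal linear recurrence, and what they can track depends on the values that the diagonal entries may take. Mamba \cite{mamba} has entries between zero and one, so it can overwrite what it has stored. The adaptive unitary SSM (AUSSM) of Karuvally et al.\ \cite{aussm} has entries on the unit circle, so it can count modulo any integer. Those authors proved that a hybrid of the two recognizes every solvable regular language.

Their theorem does not say how many layers of each kind are needed, and its converse rests on the conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$ \cite{illusion}. Later work removed the conjecture, and found the exact depth needed for groups, at finite precision \cite{limits} and for bounded continuous models \cite{orbit}. These results concern a fixed model that is correct at all lengths. They do not say what happens when precision or width may grow with the input, and they count all layers alike.

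In this work we show that \textbf{the number of non-unitary layers sets the exponent of the memory that a hybrid needs}. We first strengthen the theorem of \cite{aussm}: \emph{$n-1$ Mamba layers suffice for every solvable $n$-state automaton}. We then show that this count is optimal, and that \emph{each missing Mamba layer has an exact polynomial price that no number of unitary layers can reduce}. The same method gives the exact memory of every non-solvable regular language. Table~\ref{tab:main} collects the results.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
\textbf{Language} & \textbf{Mamba layers} & \textbf{AUSSM layers} & \textbf{Memory at length $T$}\\
\midrule
any solvable, $n$ states & $n-1$ & constantly many & $O(\log T)$\\
star-free $\ord_n$, $n$ states & $m\le n-2$ & unrestricted & $\Theta(T^{1/(m+1)})$\\
any non-solvable regular & any fixed $m$ & any fixed number $\ge2$ & $\Theta(T^{1/(m+1)})$\\
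\bottomrule
\end{tabular}
\caption{\textbf{Only Mamba layers change the exponent.} Memory is total state dimension times precision.}
\label{tab:main}
\end{table}

\section{Background and Motivation}

A regular language is \emph{solvable} if every subgroup of its syntactic monoid is solvable. It is star-free exactly when all these subgroups are trivial \cite{schutz}. We study the following model.

\begin{definition}[Stack]
A stack has $L\ge1$ layers and a fixed initial state $x_0$. The state $x^{(k)}$ of layer $k$ is a vector of real or complex \emph{channels}. On the letter $w_t$ it is updated by
\begin{equation}
x^{(k)}_t=A^{(k)}(u)\odot x^{(k)}_{t-1}+B^{(k)}(u),\qquad u=\bigl(w_t,x^{(1)}_t,\dots,x^{(k-1)}_t\bigr),
\end{equation}
where $A^{(k)}$ and $B^{(k)}$ are Borel maps. The entries of $A^{(k)}$ are the \emph{gates}. The answer at time $t$ is a function of $w_t$ and the full state $x_t$. A layer is \emph{unitary}, or an AUSSM layer, if all its gates have modulus one. It is a Mamba layer if it is real and its gates lie in $[0,1]$. A \emph{hybrid} is a stack of layers of these two kinds.
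\end{definition}

The mixing maps, normalizations and skip connections of \cite{aussm} are absorbed into $A^{(k)}$, $B^{(k)}$ and the output. As in the expressivity analysis there, the short input convolution is left out. We write $f_\sigma$ for the update of the full state on the letter $\sigma$.

Logarithmic precision enters \cite{aussm} through a worst-case bound on accumulated rounding errors. We turn that requirement into a definition.

\begin{definition}[Precision and memory]\label{def:precision}
Let $T\ge2$ and let $p\ge\log_2T$ be an integer. A \emph{run} on a word $w$ is a sequence $x_t=f_{w_t}(x_{t-1}+e_t)$ in which every entry of every \emph{error} $e_t$ has modulus at most $2^{-p}$. A stack \emph{recognizes $\lang$ up to length $T$ at precision $p$} if, on every nonempty word of length at most $T$, every run ends with the correct answer and has all entries of $x_0,x_1,\dots$ of modulus at most $2^p$. The \emph{memory} is $S=Dp$, where $D\ge1$ is the real dimension of the full state.
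\end{definition}

Raising $p$ only weakens the requirement, so $p\ge\log_2T$ is a normalization. Unless we say otherwise, the stack may depend on $T$.

It is easy to see that a unitary layer cannot reset its own state. This alone gives no lower bound. With $\log T$ bits, unitary layers can keep exact counts and clocks. A Mamba layer above them can store timestamps, use a different decay rate at every position, and pass the results to further unitary layers. A lower bound has to defeat all of these devices at once.

\section{Formal Expressivity with Few Mamba Layers}

\textit{How many of the layers of a hybrid must be able to forget?}

We start from the following result. Appendix~\ref{app:related} discusses other earlier work, and Appendices~\ref{app:upper} and~\ref{app:lower} contain the complete proofs of the lemmas sketched here.

\begin{fact}[Karuvally et al.\ \cite{aussm}]\label{fact:source}
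Every solvable language is recognized by some hybrid at logarithmic precision.
\end{fact}

The proof in \cite{aussm} spends Mamba layers on the reset components of a Krohn--Rhodes cascade \cite{kr}, and further Mamba layers on the delays between components. We avoid the delays and bound the count by the number of states alone.

\begin{lemma}\label{lem:solvable}
Let $\lang$ be a solvable language with an $n$-state deterministic automaton. There is a single hybrid with at most $n-1$ Mamba layers that recognizes $\lang$ up to every length $T$ at precision $\log_2T+O(1)$.
\end{lemma}
\begin{proof}[Proof sketch]
We maintain a set that contains the current state and shrink it by one element per Mamba layer. Most of the time the set is moved by a solvable group, which AUSSM layers track. Only a bounded number of the remaining times matter, and one Mamba layer stores them in a circular buffer.
\end{proof}

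With fewer Mamba layers, one can fall back on a construction that ignores the algebra.

\begin{lemma}\label{lem:blocks}
Fix a regular language $\lang$ and $m\ge0$. For every $T$, a hybrid with $m$ Mamba layers and two AUSSM layers recognizes $\lang$ up to length $T$ with memory $O(T^{1/(m+1)})$. One may take either $p=O(\log T)$ or $D=O(1)$.
\end{lemma}
\begin{proof}[Proof sketch]
Each Mamba layer collects about $T^{1/(m+1)}$ monoid elements, passes their product upwards, and clears itself. The top layer is never cleared, so it can be unitary.
\end{proof}

Our main work is to show that this fallback is optimal. For $n\ge2$, let $\Sigma_n$ be the set of nondecreasing maps from $[n]=\{1,\dots,n\}$ to itself that take at least $n-1$ values. Let $\ord_n\subseteq\Sigma_n^*$ consist of the words that, applied from left to right, send $1$ to $n$. This language has an $n$-state automaton. It is star-free because every nondecreasing map $f$ on $[n]$ satisfies $f^n=f^{n+1}$.

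\begin{lemma}\label{lem:starfree}
Let $m\le n-2$. If a stack in which all but $m$ layers are unitary recognizes $\ord_n$ up to length $T$ with memory $S$, then
\[
T<(673\,n^8S)^{m+1}+n .
\]
\end{lemma}
\begin{proof}[Proof sketch]
Consider the layers up to the first non-unitary one. We construct blocks of $O(S)$ letters that all leave these layers in the same state, and that act on $n-1$ of the automaton's states as all the letters of $\Sigma_{n-1}$. Channels that decay little are nearly reversible, so a potential argument makes them agree across blocks. A common suffix erases the other channels. The layers above then face the same problem with one state fewer and a length shorter by a factor $O(S)$.
\end{proof}

\begin{lemma}\label{lem:nonsolvable}
For every non-solvable regular language $\lang$ there is a constant $C$ with the following property. If a stack of $L$ layers, all but $m$ of them unitary, recognizes $\lang$ up to length $T$ with memory $S$, then
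\[
T\le C^{L}S^{m+1}.
\]
\end{lemma}
\begin{proof}[Proof sketch]
The same potential argument gives a function on states that the letters move in almost the same way. Invertible diagonal updates generate a solvable group, so deep commutators of them are trivial. In a perfect subgroup of the syntactic monoid, products of such commutators still take every value. This yields blocks with every possible product that the lower layers do not distinguish.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\lang$ be a regular language with an $n$-state deterministic automaton, and fix $m\ge0$.
\begin{enumerate}
\item[(a)] If $\lang$ is solvable and $m\ge n-1$, then a single hybrid with at most $m$ Mamba layers recognizes $\lang$ up to every length $T$ with memory $O(\log T)$.
\item[(b)] Suppose that $\lang$ is not solvable, or that $\lang=\ord_n$ and $m\le n-2$. For every fixed $L\ge m+2$, the least memory with which a hybrid of at most $L$ layers, $m$ of them Mamba layers, recognizes $\lang$ up to length $T$ is
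\[
\Theta\bigl(T^{1/(m+1)}\bigr).
\]
For $\ord_n$ this holds with no restriction on $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:solvable}. In (b), the upper bound is Lemma~\ref{lem:blocks} and the lower bounds are Lemmas~\ref{lem:starfree} and~\ref{lem:nonsolvable}.
\end{proof}

In particular, a regular language is recognized by hybrids of bounded depth and memory $T^{o(1)}$ if and only if it is solvable. With AUSSM layers alone and bounded depth, a non-solvable language needs memory proportional to the length of the input.

\section{Discussion}

Theorem~\ref{thm:main} sharpens Fact~\ref{fact:source} to the optimal number of Mamba layers and gives it a tight, unconditional converse. The two layer types play different roles. Unitary layers supply modular counting, but adding more of them never lowers the exponent in part (b). Lemmas~\ref{lem:starfree} and~\ref{lem:nonsolvable} place no condition on the gates of the $m$ exceptional layers, so they also cover Mamba variants with negative \cite{grazzi} or complex gates. Lemma~\ref{lem:starfree} even allows dense transition matrices in the unitary layers (Appendix~\ref{app:starfree}).

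\textbf{Limitations.} The lower bounds concern computations that are correct under all small errors. They do not cover constructions that exploit one particular rounding rule, or blocks with input convolutions. Memory counts only the recurrent state, and the pointwise maps of Lemma~\ref{lem:blocks} grow with $T$. The count $n-1$ is optimal in the worst case, and we do not determine the least number of Mamba layers for each individual solvable language. Finally, we make no claim about what training finds.

\begin{thebibliography}{99}
\bibitem{mamba} A.~Gu and T.~Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
\bibitem{aussm} A.~Karuvally, F.~Nowak, T.~A.~Keller, C.~Amo Alonso, T.~J.~Sejnowski and H.~T.~Siegelmann. Bridging expressivity and scalability with adaptive unitary SSMs. \emph{NeurIPS}, 2025. arXiv:2507.05238.
\bibitem{illusion} W.~Merrill, J.~Petty and A.~Sabharwal. The illusion of state in state-space models. \emph{ICML}, 2024.
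\bibitem{limits} M.~Shakerinava, B.~Khavari, S.~Ravanbakhsh and S.~Chandar. The expressive limits of diagonal SSMs for state-tracking. \emph{ICLR}, 2026. arXiv:2603.01959.
\bibitem{orbit} D.~Rochau. Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027.
\bibitem{schutz} M.~P.~Sch\"utzenberger. On finite monoids having only trivial subgroups. \emph{Information and Control} 8, 1965.
\bibitem{kr} K.~Krohn and J.~Rhodes. Algebraic theory of machines I. \emph{Transactions of the AMS} 116, 1965.
\bibitem{grazzi} R.~Grazzi, J.~Siems, J.~K.~H.~Franke, A.~Zela, F.~Hutter and M.~Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. \emph{ICLR}, 2025.
\bibitem{sarrof} Y.~Sarrof, Y.~Veitsman and M.~Hahn. The expressive capacity of state space models: A formal language perspective. \emph{NeurIPS}, 2024.
\bibitem{alsmann} E.~Alsmann, L.~Noori and M.~Lange. On the expressiveness of state space models via temporal logics. arXiv:2601.19467, 2026.
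\bibitem{nowak} F.~Nowak, R.~Cotterell and R.~Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.
\bibitem{petty} J.~Petty, W.~Merrill and A.~Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.
\bibitem{heo} G.~Heo, T.~Ngotiaoco, K.~Irie, S.~J.~Gershman and B.~L.~Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.
\bibitem{zubic} N.~Zubi\'c, Q.~Li, Y.~Wang and D.~Scaramuzza. On the expressive power and limitations of multi-layer SSMs. \emph{TMLR}, 2026. arXiv:2604.14501.
\bibitem{antv} A.~Ambainis, A.~Nayak, A.~Ta-Shma and U.~Vazirani. Dense quantum coding and a lower bound for 1-way quantum automata. arXiv:quant-ph/9804043, 1998.
\bibitem{nayak} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. arXiv:quant-ph/9904093, 1999.
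\bibitem{zeiger} H.~P.~Zeiger. Cascade synthesis of finite-state machines. \emph{Information and Control} 10, 1967.
\bibitem{eilenberg} S.~Eilenberg. \emph{Automata, Languages, and Machines}, Volume B. Academic Press, 1976.
\bibitem{liu} B.~Liu, J.~T.~Ash, S.~Goel, A.~Krishnamurthy and C.~Zhang. Transformers learn shortcuts to automata. \emph{ICLR}, 2023.
\bibitem{barrington} D.~A.~Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. \emph{Journal of Computer and System Sciences} 38, 1989.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Gates and arithmetic.}
Sarrof et al.\ \cite{sarrof} introduced the Krohn--Rhodes analysis of diagonal SSMs on which \cite{aussm} builds, including the use of a Mamba channel as a register. Grazzi et al.\ \cite{grazzi} studied negative gates, and Alsmann et al.\ \cite{alsmann} related gating and precision to temporal logics. Nowak et al.\ \cite{nowak} and Petty et al.\ \cite{petty} showed that the choice of arithmetic can change what a recurrence recognizes. This is why Definition~\ref{def:precision} quantifies over all small errors.

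\paragraph{Depth.}
The closest results are those of Shakerinava et al.\ \cite{limits} and Rochau \cite{orbit}. They show that $L$ diagonal layers track exactly the groups of derived length at most $L$, at finite precision and for bounded continuous stacks respectively. Rochau also observes that every finite group can be tracked once boundedness or continuity is dropped. Lemma~\ref{lem:nonsolvable} assumes error tolerance in place of continuity, lets the state grow with $T$, and gives the exact rate at which memory must grow. Heo et al.\ \cite{heo} bound the derived length by $2L$ in a Lie-algebraic setting, and we use the elementary group version of that bound. Zubi\'c et al.\ \cite{zubic} prove memory lower bounds for function composition from pointer chasing. Their automaton grows with the input and all layers count, whereas our languages are fixed and only non-unitary layers enter the exponent.

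\paragraph{Reversibility.}
Ambainis et al.\ \cite{antv} and Nayak \cite{nayak} showed that quantum automata need large memory to remember their last letter. Nayak's proof tracks an entropy that must grow at every step. The case $m=0$ of Lemma~\ref{lem:starfree} is the analogue for unitary SSMs, and our potential plays the role of his entropy. The new step is Lemma~\ref{lem:merge}, which carries such an argument through a layer that does forget, at the same $O(S)$ cost in length, so that it can be iterated.

\paragraph{Borrowed constructions.}
Shrinking a set of candidate states is the idea of Zeiger's proof of the Krohn--Rhodes theorem and of the holonomy decomposition \cite{zeiger,eilenberg}. Tracking a solvable group coset by coset is classical and appears for SSMs in \cite{limits,orbit}. Lemma~\ref{lem:blocks} is a streaming form of the usual divide-and-conquer evaluation of automata; see \cite{liu}. Iterated commutators in a perfect group are familiar from Barrington's theorem \cite{barrington}.

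\section{Constructions}\label{app:upper}

Both constructions use two kinds of channel. A \emph{counter modulo $R$} is an AUSSM channel with initial value $1$, with $B=0$, and with gate $\exp(2\pi ic/R)$ for an increment $c$, as in \cite{aussm}. A \emph{register} is a Mamba channel with initial value $0$, gates in $\{0,1\}$ and integer inputs.

\paragraph{Numerical precision.}
Suppose that the error-free values of each channel lie in a finite set whose points have modulus at most $R$ and are at least $1/R$ apart. Let every pointwise map first replace each channel by the nearest point of its set, and let $2^p\ge4RT$. By induction on time and on the layer, all gates and inputs take their error-free values, and each channel is within $t2^{-p}\le1/(4R)$ of its error-free value at time $t\le T$. It therefore suffices to analyze error-free runs. The maps $A^{(k)}$ and $B^{(k)}$ need only be constant on each of finitely many disjoint closed neighborhoods, so they can be chosen smooth.

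Call a quantity \emph{available} if its value at each time $t$ is a fixed function of $w_t$ and of the time-$t$ states of the layers built so far. We need two gadgets.

\paragraph{Products.}
\emph{If elements $g_t$ of a finite solvable group $G$ are available, then finitely many AUSSM layers make $P_t=g_1\cdots g_t$ available.} We use induction on $|G|$. Choose a proper normal subgroup $N$ with $G/N$ cyclic, and coset representatives that include $1$. One counter tracks the coset of $P_t$. Since $g_t$ is available, so is the coset of $P_{t-1}$. If $r_t$ represents the coset of $P_t$, then $r_{t-1}g_tr_t^{-1}\in N$ is available. By induction, so is the running product of these elements, which is $P_tr_t^{-1}$.

\paragraph{Buffers.}
\emph{Suppose that some times are called events, and that both this status and a record from a finite set are available. Then one AUSSM layer and one Mamba layer make the ordered list of the records of the last $K$ events available.} Count events modulo $K$. At an event, overwrite the register indexed by the counter with a positive code for the record. All other updates have gate $1$ and input $0$.

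\begin{proof}[Proof of Lemma~\ref{lem:solvable}]
We may assume that the automaton is minimal, so that its transition monoid $M$ is the syntactic monoid. Let $Q$ be its state set and $q_0$ its initial state. In this proof maps act on the right.

A \emph{$k$-cover} assigns to each input a sequence of $k$-element sets $X_t\subseteq Q$ such that $X_0$ is fixed and contains $q_0$, $X_{t-1}w_t\subseteq X_t$, and the pair $(X_{t-1},X_t)$ is available. The constant sequence $Q$ is an $n$-cover, and a $1$-cover gives the state of the automaton. It suffices to turn a $k$-cover, $k\ge2$, into a $(k-1)$-cover with one Mamba layer and some AUSSM layers.

Form the directed graph on the $k$-element subsets of $Q$ with an edge $X\to X\sigma$ whenever $|X\sigma|=k$. Let $K$ be its number of strongly connected components. In each component $c$ fix a set $X_c$. For each $X$ in $c$ fix a bijection $u_X\colon X_c\to X$ induced by a word. The words that map $X_c$ onto itself induce a permutation group $G_c$ on $X_c$, which is a homomorphic image of a submonoid $M_c$ of $M$. If $e$ is an idempotent in the minimal ideal of $M_c$, then $eM_ce$ is a group that still maps onto $G_c$. Hence $G=\prod_cG_c$ is solvable.

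For an edge $X\to X'=X\sigma$ inside $c$ we have $u_X\sigma u_{X'}^{-1}\in G_c$. Indeed, if the word $v$ maps $X'$ onto $X_c$, this element equals $(u_X\sigma v)(u_{X'}v)^{-1}$.

Each time $t$ is of one of three kinds. It is a \emph{collapse} if $|X_{t-1}w_t|<k$. Otherwise $X_{t-1}\to X_t$ is an edge, and $t$ is \emph{quiet} if the edge stays in a component and a \emph{crossing} if it does not. Collapses and crossings are the events. Put $g_t=u_{X_{t-1}}w_tu_{X_t}^{-1}\in G_c\le G$ at quiet times and $g_t=1$ at events. Make the product $P_t$ available with AUSSM layers. If the times $s+1,\dots,t$ are all quiet, the bijection $X_s\to X_t$ induced by their letters is
\begin{equation}\label{eq:quiet}
u_{X_s}^{-1}\,(P_s^{-1}P_t)\,u_{X_t}.
\end{equation}

Define $(k-1)$-element sets $Y_t\subset X_t$ as follows. The set $Y_0$ is fixed and contains $q_0$. At a collapse, $Y_t$ is a subset containing $X_{t-1}w_t$, chosen as a fixed function of $(X_{t-1},w_t,X_t)$. At all other times $Y_t=Y_{t-1}w_t$. Then $Y_{t-1}w_t\subseteq Y_t$ always holds.

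Use one buffer to store $(X_{t-1},w_t,X_t,P_t)$ for the last $K+1$ events. A walk never returns to a component that it has left, so at most $K-1$ crossings have occurred since the last collapse, or since time $0$ if there was none. Thus the last $K$ records include that collapse, if it exists, and all later events. These records and $(X_t,P_t)$ determine $Y_t$: start from the last collapse or from $Y_0$, and apply the recorded crossings and the bijections \eqref{eq:quiet} in order.

The same data for time $t-1$ are also available. They are $X_{t-1}$, the product $P_{t-1}=P_tg_t^{-1}$, and the buffer with its newest record removed if $t$ is an event. Hence $(Y_{t-1},Y_t)$ is available, and we have a $(k-1)$-cover.

The resulting hybrid does not depend on $T$ and has finitely many error-free states. Precision $\log_2T+O(1)$ therefore suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
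We may assume that $T$ is large. Let $\beta=\lceil T^{1/(m+1)}\rceil$, and encode the elements of the syntactic monoid as digits in some base $K\ge2$. The first layer is a counter modulo $T+1$, which makes $t$ available. Above it are storage layers $0,\dots,m$, each with $\beta$ digit slots packed $k$ to a channel. Storage layers $0,\dots,m-1$ consist of registers. Storage layer $m$ consists of counters modulo $K^k$.

For $i<m$, storage layer $i$ has gate $0$ when $\beta^{i+1}$ divides $t-1$, and gate $1$ otherwise. For $i\le m$, whenever $\beta^i$ divides $t$, storage layer $i$ adds the monoid element of the last $\beta^i$ letters into slot $(t/\beta^i-1)\bmod\beta$. For $i=0$ this element is given by $w_t$. For $i>0$ it is the product of the slots of storage layer $i-1$, which has just been filled. No slot is written twice without being cleared; for layer $m$ this follows from $T\le\beta^{m+1}$.

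The monoid element of $w_1\cdots w_t$ is the product of the first $\lfloor t/\beta^m\rfloor$ slots of storage layer $m$, followed by the first $\lfloor t/\beta^i\rfloor\bmod\beta$ slots of storage layer $i$ for $i=m-1,\dots,0$. For any $k$ with $\log_2T\le k\le\beta$ we obtain $p=O(k)$ and $D=O(\beta/k)$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

Fix integers $p,D\ge1$, and put $S=Dp$ and $\eps=2^{-p}$. All state spaces below have real dimension at most $D$ and carry Lebesgue measure. A space with no channels is a point of measure one. Each layer is marked as \emph{unitary} or \emph{general}.

\subsection{Programs}

Removing the lower layers of a stack leaves a time-dependent system, so we work with such systems from the start.

\begin{definition}[Program]
A \emph{cascade map} has the form
\[
f(x)^{(k)}=a^{(k)}\bigl(x^{(1)},\dots,x^{(k-1)}\bigr)\odot x^{(k)}+b^{(k)}\bigl(x^{(1)},\dots,x^{(k-1)}\bigr),
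\]
with Borel coefficients and with gates of modulus one on unitary layers. A \emph{program} of length $N$ over $\Sigma$ consists of an initial state $x_0$ and cascade maps $f_{t,\sigma}$ for $1\le t\le N$ and $\sigma\in\Sigma$. Its runs are the sequences $x_t=f_{t,w_t}(x_{t-1}+e_t)$ with errors of modulus at most $\eps$ in each channel. It is \emph{bounded} if $N\le2^p$ and all entries of all states of all runs have modulus at most $2^p$. Words of length $N$ \emph{collide} if they have runs that end in one common state.
\end{definition}

Cascade maps are closed under composition, and each update $f_\sigma$ of a stack is one. We call a cascade map \emph{invertible} if its gates vanish nowhere. Solving layer by layer shows that the invertible cascade maps form a group.

On $k$ layers this group has derived length at most $2k$. Indeed, restriction to the first $k-1$ layers is a homomorphism. Its kernel embeds in a product of affine groups of $\mathbb R$ and $\mathbb C$, and these groups are metabelian.

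For an invertible cascade map $g$, let $J_g(x)$ be the product of the moduli of its gates at $x$, with complex channels counted twice. Fubini's theorem, applied from the top layer down, gives $\int\varphi(g(x))J_g(x)\,dx=\int\varphi$ for Borel $\varphi\ge0$. Hence
\[
(U_g\psi)(g(x))=\psi(x)/\sqrt{J_g(x)}
\]
defines a unitary operator on $L^2$, and $U_{g'\circ g}=U_{g'}U_g$. All functions below are defined at every point, and $\|\cdot\|$ is the $L^2$ norm.

\begin{fact}\label{fact:overlap}
If $\varphi,\varphi_1,\dots,\varphi_k\ge0$ and $\sum_i\|\varphi_i-\varphi\|^2<\|\varphi\|^2$, then all these functions are positive at some common point.
\end{fact}

Otherwise $\varphi^2\le\sum_i(\varphi_i-\varphi)^2$ would hold everywhere.

\subsection{Merging Runs through One General Layer}

A \emph{control graph} is a directed multigraph with a finite vertex set $H$, a start vertex $h_0$, and edges labelled by letters, in which every vertex has exactly $r\ge1$ incoming and $r$ outgoing edges.

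\begin{lemma}\label{lem:merge}
Consider a bounded program of length $\ell+1$ in which every layer except possibly the top one is unitary. Fix a control graph and $0<\delta\le1$, and assume $\ell\ge21r|H|S/\delta^2$. Then there are a time $0\le t<\ell$, invertible cascade maps $g_\sigma$ for $\sigma\in\Sigma$, with operators $U_\sigma$, and nonnegative functions $\psi_h,\psi'_h\in L^2$ for $h\in H$, such that $\sum_h\|\psi_h\|^2=1$ and the following hold.
\begin{enumerate}
\item[(i)] For every edge $h\xrightarrow{\sigma}h'$ we have $\|U_\sigma\psi_h-\psi'_{h'}\|\le\delta$.
\item[(ii)] If $\psi'_{h'}(z)>0$, there are a state $\bar x$ and a word $v$, the label of a walk of length $\ell-t$ from $h'$, with this property:
\begin{quote}
$(*)$ For every letter $\sigma$ and vertex $h$ with $(U_\sigma\psi_h)(z)>0$, some walk of length $t$ from $h_0$ to $h$ has a label $u$ such that a run on $u\sigma v$ ends in $\bar x$.
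\end{quote}
\item[(iii)] If all layers are unitary, then for every $z$ and every word $v$ of length $\ell-t$, some state $\bar x$ satisfies $(*)$.
\end{enumerate}
\end{lemma}

In $(*)$ the letter $\sigma$ need not label an edge out of $h$.

\begin{proof}
Call the unitary layers the \emph{base}, and index the channels of the general layer, if there is one, by $j$. The gates and inputs of these channels depend only on the time, the letter and the base. An error in one of them therefore affects no other channel. Put $\theta=2^{-2p-1}$. Walks start at $h_0$, and discs in a real channel are intervals.

\emph{Step 1: fix the last time at which each channel forgets.}
Let $\Omega_0$ be the product of the discs of radius $\eps/2$ around the base coordinates of $x_0$. For a walk $\pi$ of length $\ell$ and $\xi\in\Omega_0$, consider the run on the label of $\pi$ whose only error moves the base to $\xi$ in the first step. Call a nonempty interval of steps \emph{erasing} for $j$ if the product of the gates of channel $j$ over it has modulus at most $\theta$. Let $\tau_j\in\{0,\dots,\ell\}$ be least such that $\{\tau_j+1,\dots,\ell\}$ contains no erasing interval for $j$.

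Fix an ordered $(\eps/2)$-net of the disc of radius $2^p$. By the usual volume bound it can be taken with at most $2^{2p+3}$ points for a real channel, and at most the square of that for a complex one. Let $c_j$ be the first net point within $\eps/2$ of the value of channel $j$ at time $\tau_j$.

The \emph{pattern} $(\tau_j,c_j)_j$ is a Borel function of $(\pi,\xi)$. It takes at most $(\ell+1)^D2^{(2p+3)D}\le2^{6S}$ values. Fix a most likely pattern for uniformly random $\pi$ and $\xi$. Let $\Omega$ be the product of $\Omega_0$ with the discs of radius $\eps/2$ around the $c_j$. Let $E_\pi$ be the set of $\omega\in\Omega$ whose base part gives this pattern together with $\pi$. Then
\begin{equation}\label{eq:mass}
r^{-\ell}\sum_\pi\vol E_\pi\ge2^{-6S}\vol\Omega .
\end{equation}
For a shorter walk $\rho$, let $E_\rho$ be the union of the sets $E_\pi$ over all its extensions $\pi$ of length $\ell$.

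\emph{Step 2: pass to invertible maps.}
For $1\le s\le\ell$, define an invertible cascade map $g_{s,\sigma}$ as follows. On the base it equals $f_{s,\sigma}$. If $s\le\tau_j$, it fixes channel $j$. If $s>\tau_j$, it equals $f_{s,\sigma}$ on channel $j$, except that a zero gate is replaced by $\theta$. Let $g_\rho$ be the composite of these maps along a walk $\rho$.

The base channels, and the channels $j$ with $\tau_j\le s$, are \emph{live} at time $s$. A run of length $s$ \emph{realizes} a point $z$ if it ends within $\eps$ of $z$ in every channel that is live at time $s$. Let $Z$ be the product of the discs of radius $2^{p+1}$ around $0$. We claim:
\begin{equation}\label{eq:realize}
\text{if $\omega\in E_\rho$, then a run on the label of $\rho$ realizes $g_\rho(\omega)$, and $g_\rho(\omega)\in Z$.}
\end{equation}
To see this, extend $\rho$ to a walk $\pi$ with $\omega\in E_\pi$. Use the error of step $1$ to move the base to that of $\omega$. At time $\tau_j$, channel $j$ is within $\eps/2$ of $c_j$, hence within $\eps$ of $\omega_j$. Use the error of step $\tau_j+1$, if the run has that step, to move it to $\omega_j$. From then on its gates along $\pi$ are nonzero, so it follows the maps $g_{s,\sigma}$. This run realizes $g_\rho(\omega)$. The live coordinates of $g_\rho(\omega)$ thus have modulus at most $2^p+\eps$ by boundedness, and the others equal $\omega_j$. This proves \eqref{eq:realize}. By the definition of $\tau_j$ we also have $J_{g_\pi}\ge\theta^D$ on $E_\pi$ for every walk $\pi$ of length $\ell$.

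\emph{Step 3: find an almost stationary time.}
Summing over the walks $\rho$ of length $s$ that end at $h$, define
\[
\psi_{s,h}=r^{-s}\sum_\rho U_{g_\rho}\mathbf 1_{E_\rho},\qquad \Phi_s=\sum_h\|\psi_{s,h}\|^2 .
\]
The set $E_\rho$ shrinks when $\rho$ is extended. Hence, at every point,
\[
0\le\psi_{s+1,h'}\le\frac1r\sum_{h\xrightarrow{\sigma}h'}U_{g_{s+1,\sigma}}\psi_{s,h},
\]
where the sum is over the $r$ edges into $h'$. Whenever $0\le\varphi\le\frac1r\sum_{i=1}^r\varphi_i$, expanding the squares gives $\sum_i\|\varphi_i-\varphi\|^2\le\sum_i\|\varphi_i\|^2-r\|\varphi\|^2$. We apply this for each $h'$ and add. Since the operators are unitary and every vertex has $r$ outgoing edges, the sum over all edges satisfies
\begin{equation}\label{eq:drop}
\sum_{h\xrightarrow{\sigma}h'}\|U_{g_{s+1,\sigma}}\psi_{s,h}-\psi_{s+1,h'}\|^2\le r(\Phi_s-\Phi_{s+1}).
\end{equation}
In particular $\Phi_s$ is nonincreasing.

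We have $\Phi_0\le\vol\Omega$. Since $\int U_g\mathbf 1_E=\int_E\sqrt{J_g}$, inequality \eqref{eq:mass} gives $\sum_h\int\psi_{\ell,h}\ge\theta^{D/2}2^{-6S}\vol\Omega$. The functions $\psi_{\ell,h}$ vanish outside $Z$. Also $\theta^D\ge2^{-3S}$ and $\vol\Omega/\vol Z\ge2^{-4S}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:floor}
\Phi_\ell\ge\frac{\theta^D2^{-12S}(\vol\Omega)^2}{|H|\vol Z}\ge\frac{2^{-19S}}{|H|}\vol\Omega .
\end{equation}

At least $\ell-D\ge20r|H|S/\delta^2$ times $t\in\{0,\dots,\ell-1\}$ have $t+1\ne\tau_j$ for all $j$. One of them satisfies $\Phi_{t+1}\ge(1-\delta^2/r)\Phi_t$. Otherwise $\Phi_\ell\le\exp(-20|H|S)\vol\Omega$, contrary to \eqref{eq:floor}. Fix such a $t$ and put
\[
g_\sigma=g_{t+1,\sigma},\qquad\psi_h=\psi_{t,h}/\sqrt{\Phi_t},\qquad\psi'_h=\psi_{t+1,h}/\sqrt{\Phi_t}.
\]
Then \eqref{eq:drop} gives (i). The same channels are live at times $t$ and $t+1$; below, ``live'' refers to these times.

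\emph{Step 4: merge the runs.}
Suppose $(U_\sigma\psi_h)(z)>0$, and let $y=g_\sigma^{-1}(z)$. Then $\psi_h(y)>0$. By \eqref{eq:realize}, $y$ lies in $Z$ and is realized by a run on the label $u$ of a walk of length $t$ to $h$. Use the next error to move the live channels onto $y$, and read $\sigma$. The result equals $z$ on the live channels, except where a gate is zero. In such a channel it differs from $z$ by $\theta|y_j|\le\eps$. So a run on $u\sigma$ realizes $z$.

If all layers are unitary, every channel is live. We move the state onto $z$ in step $t+2$ and read $v$ without further errors. This proves (iii).

For (ii), let $\psi'_{h'}(z)>0$. Then $z=g_\rho(\omega)$, where $\rho$ is a walk of length $t+1$ to $h'$ and $\omega\in E_\pi$ for an extension $\pi$ of $\rho$ of length $\ell$. Let $v$ be the label of the rest of $\pi$ followed by one more edge. Fix a run on the label of $\rho$ that realizes $z$. Continue it by moving the live channels onto $z$ and reading $v$ without further errors. Call this the reference run, and let $\bar x$ be its final state.

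Take any other run of length $t+1$ that realizes $z$. Again move the live channels onto $z$ and read $v$. These channels now agree with the reference run until the end, and the base follows the trajectory that defined the pattern of $(\pi,\omega)$. Every other channel $j$ has $\tau_j\ge t+2$. By the minimality of $\tau_j$, the steps $\tau_j,\dots,\ell$ contain an erasing interval for $j$. Over this interval the two runs have the same gates and inputs in channel $j$. By boundedness, their values at its end differ by at most $\theta2^{p+1}=\eps$. We use the error of the next step, which exists because the program has length $\ell+1$, to move channel $j$ onto its value in the reference run. After this is done for every $j$, the run ends in $\bar x$. This proves (ii).
\end{proof}

The next lemma removes layers whose runs have been merged.

\begin{lemma}\label{lem:peel}
Split the layers of a bounded program of length $N(\ell+1)$ into a lower and an upper part, and split its steps into $N$ blocks of length $\ell+1$. Let $\bar x_0,\dots,\bar x_N$ be states of the lower part, with $\bar x_0$ the initial one. Suppose that for each $s\in[N]$ and each letter $\sigma$ of an alphabet $\Sigma'$, some run on a word $u_{s,\sigma}$ takes the lower part from $\bar x_{s-1}$ to $\bar x_s$ during block $s$. Then there is a bounded program of length $N$ over $\Sigma'$ on the upper layers such that the substitution $\sigma_1\cdots\sigma_N\mapsto u_{1,\sigma_1}\cdots u_{N,\sigma_N}$ sends its colliding words to colliding words of the original program.
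\end{lemma}
\begin{proof}
Fix the given run of the lower part for each $(s,\sigma)$. With that run substituted, the steps of block $s$ compose to a cascade map $f'_{s,\sigma}$ of the upper layers. These maps define the new program. Each of its runs lifts to a run of the original program: use the fixed errors in the lower part, and apply the $s$th error of the upper part in the first step of block $s$. A run that ends in $x'$ lifts to one that ends in $(\bar x_N,x')$. Both claims follow.
\end{proof}

We will choose the states $\bar x_s$ one block at a time. Each $\bar x_{s-1}$ is reached by a run. The lower part, started there and restricted to block $s$, is therefore again a bounded program.

\subsection{Star-Free Languages}\label{app:starfree}

For $h\in[n]$, let $\iota_h\colon[n-1]\to[n]$ be the increasing injection that omits $h$. For $i\in[n-1]$, let $\mu_i\colon[n]\to[n-1]$ be the nondecreasing surjection that identifies $i$ and $i+1$. The alphabet $\Sigma_n$ consists of $\id$ and the maps $\sigma_{i,h}=\iota_h\circ\mu_i$. Direct evaluation gives the simplicial identities
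\begin{equation}\label{eq:simplicial}
\mu_i\circ\iota_i=\mu_i\circ\iota_{i+1}=\id,\qquad
\iota_h\circ\mu_i=\begin{cases}\mu_{i+1}\circ\iota_h&\text{if }h\le i,\\ \mu_i\circ\iota_{h+1}&\text{if }h>i.\end{cases}
\end{equation}
In the second identity both sides are maps on $[n-1]$; the left passes through $[n-2]$ and the right through $[n]$. So for $n\ge3$, every letter of $\Sigma_{n-1}$ equals $\mu_i\circ\iota_h$ for some $i\in[n-1]$ and $h\in[n]$.

\begin{proof}[Proof of Lemma~\ref{lem:starfree}]
We prove the following claim by induction on $m$. \emph{Let $n\ge m+2$ and $\ell\ge672n^8S$. In every bounded program over $\Sigma_n$ of length $(\ell+1)^{m+1}$ with $m$ general layers, there are two colliding words that send $1$ to different elements of $[n]$.}

We use the control graph on $H=[n]$ that has, for all $h$ and $h'$, two edges $h\to h'$. They are labelled $\sigma_{i,h'}$ with $i=\max(h-1,1)$ and with $i=\min(h,n-1)$. Thus $r=2n$, and $\sigma_{i,h'}$ labels an edge from $i$ and an edge from $i+1$. By \eqref{eq:simplicial}, the label of any walk from $h$ to $h'$ sends $\iota_h(q)$ to $\iota_{h'}(q)$ for every $q\in[n-1]$.

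Take $\delta=1/(4n^3)$, so that $21r|H|/\delta^2=672n^8$. In any application of Lemma~\ref{lem:merge}, part (i) and unitarity give $\|\psi_i-\psi_{i+1}\|\le2\delta$ for all $i$. Any two of the $\psi_h$ are therefore within $2(n-1)\delta$, and
\begin{equation}\label{eq:allpairs}
\|U_{\sigma_{i,1}}\psi_h-\psi'_1\|\le2n\delta=\frac1{2n^2}\qquad\text{for all $i\in[n-1]$ and all $h\in[n]$.}
\end{equation}
Some $\psi_h$ has norm at least $n^{-1/2}$. Hence $\psi_1$ and $\psi'_1$ both have norm at least $n^{-1/2}-1/(2n^2)>1/(2n)$.

\emph{Base case.} Let $m=0$ and take $h_0=n$, so that $\iota_{h_0}(1)=1$. By Fact~\ref{fact:overlap}, $U_\id\psi_1$ and $U_\id\psi_2$ are positive at a common point. Apply part (iii) with a word $v$ of identity letters. We obtain two colliding words, which send $1$ to $\iota_1(1)=2$ and to $\iota_2(1)=1$.

\emph{Inductive step.} Let $m\ge1$. The lower part consists of the layers up to and including the first general one. Put $N=(\ell+1)^m$ and $h_0=n$. For $s=1,\dots,N$, apply Lemma~\ref{lem:merge} to block $s$, with initial state $\bar x_{s-1}$ and start vertex $h_{s-1}$.

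The squares of the $n(n-1)$ distances in \eqref{eq:allpairs} sum to less than $1/(4n^2)<\|\psi'_1\|^2$. By Fact~\ref{fact:overlap}, $\psi'_1$ and all the functions $U_{\sigma_{i,1}}\psi_h$ are positive at one point. Part (ii) gives a state $\bar x_s$ and a walk with label $v$ from vertex $1$ to some vertex $h_s$. For every pair $(i,h)$ it gives a word $u\sigma_{i,1}v$ with a run from $\bar x_{s-1}$ to $\bar x_s$. The three factors of this word act by
\[
\iota_{h_{s-1}}(q)\ \mapsto\ \iota_h(q)\ \mapsto\ \iota_1\bigl(\mu_i(\iota_h(q))\bigr)\ \mapsto\ \iota_{h_s}\bigl(\mu_i(\iota_h(q))\bigr).
\]
So for every $\sigma\in\Sigma_{n-1}$ we can choose such a word $u_{s,\sigma}$ that sends $\iota_{h_{s-1}}(q)$ to $\iota_{h_s}(\sigma(q))$ for all $q$.

Lemma~\ref{lem:peel} now gives a bounded program over $\Sigma_{n-1}$ of length $N$ with $m-1$ general layers. By induction it has two colliding words that send $1$ to different elements $q$ and $q'$. After substitution, these words collide in the original program and send $1$ to $\iota_{h_N}(q)\ne\iota_{h_N}(q')$. This proves the claim.

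Finally, let $\ell=672n^8S$ and suppose that a stack as in the lemma has $T\ge(\ell+1)^{m+1}+n$. Its first $(\ell+1)^{m+1}$ steps form a bounded program. Take two colliding words that send $1$ to $q<q'$. Append to both the suffix $\id\,\sigma_{q',q'}\cdots\sigma_{n-1,n-1}$, which is just $\id$ if $q'=n$. The letter $\sigma_{k,k}$ moves $k$ to $k+1$ and fixes everything else, so the suffix sends $q'$ to $n$ and fixes $q$. Exactly one of the two words now lies in $\ord_n$. Yet they have length at most $T$, the same last letter, and runs with the same final state. This is a contradiction.
\end{proof}

This proof uses only that the unitary layers act by volume-preserving bijections whose form is kept under composition. It applies unchanged if their diagonal gates are replaced by arbitrary input-dependent unitary matrices.

\subsection{Non-Solvable Languages}

\begin{proof}[Proof of Lemma~\ref{lem:nonsolvable}]
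The derived series of a non-solvable subgroup of the syntactic monoid ends in a nontrivial group $G$ with $G=[G,G]$. Write $1$ for the identity of $G$. Every element of $G$ is a product of at most $|G|$ commutators. Substitute such expressions into one another $2k$ times. This shows that every $b\in G$ is the value of a word $W_b$ of length at most $\Lambda_k=(4|G|)^{2k}$ that lies in the $2k$-th derived subgroup of the free group on the set $G$. Put
\[
\delta_k=\frac1{7\Lambda_k|G|^2},\qquad \ell_k=21|G|^2S/\delta_k^2 .
\]
Then $\ell_k+1\le C_1^{k+1}S$ for a constant $C_1$ that depends only on $G$.

\emph{One block.} Consider a bounded program over the alphabet $G$, of length $\ell_k+1$, with $k$ layers of which only the top one may be general. We claim that it has $|G|$ colliding words whose products are all the elements of $G$.

Apply Lemma~\ref{lem:merge} with $\delta=\delta_k$ to the control graph with vertex set $G$, start vertex $1$, and edges $\gamma\xrightarrow{a}\gamma a$. Regard $\psi=(\psi_\gamma)$ and $\psi'=(\psi'_\gamma)$ as vectors in $\bigoplus_{\gamma\in G}L^2$. Define unitary operators $R_a$ on this space by $(R_a\varphi)_{\gamma a}=U_a\varphi_\gamma$. Part (i) gives $\|R_a\psi-\psi'\|\le|G|^{1/2}\delta_k$ for all $a$. Hence each operator $V_a=R_1^{-1}R_a$, and also its inverse, moves $\psi$ by at most $2|G|^{1/2}\delta_k$.

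The operator $V_a$ multiplies the index on the right by $a$, and acts on each component through the cascade map $g_1^{-1}\circ g_a$. Apply the operators $V_a^{\pm1}$ in the order given by the word $W_b$. The resulting cascade map is the identity, because the invertible cascade maps form a group of derived length at most $2k$. The resulting operator therefore only multiplies the index by $b$. It moves $\psi$ by at most $2\Lambda_k|G|^{1/2}\delta_k$. As $b$ is arbitrary, any two components of $\psi$ are within this distance. Combining this with (i) for the loop at vertex $1$, we get
\[
\|U_1\psi_\gamma-\psi'_1\|\le3\Lambda_k|G|^{1/2}\delta_k=\frac3{7|G|^{3/2}}\qquad\text{for all }\gamma\in G.
\]
The squares of these distances sum to at most $(3/(7|G|))^2$. Some $\psi_\gamma$ has norm at least $|G|^{-1/2}$, so $\|\psi'_1\|\ge4/(7|G|)$. By Fact~\ref{fact:overlap}, $\psi'_1$ and all the functions $U_1\psi_\gamma$ are positive at one point. Part (ii) gives colliding words $u_\gamma\,1\,v$, where $u_\gamma$ has product $\gamma$ and $v$ does not depend on $\gamma$. Their products exhaust $G$, as claimed.

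\emph{All layers.} Take $L$ layers, $m$ of them general, and cut above each general layer. This gives $m+1$ parts with $k_0,\dots,k_m$ layers, the last of which may be empty. Put
\[
N=\prod_{i=0}^m(\ell_{k_i}+1)\le C_1^{L+m+1}S^{m+1}\le C_1^{3L}S^{m+1}.
\]
Every bounded program over $G$ of length $N$ on these layers has colliding words with all products in $G$. For $m=0$ this is the claim above. For $m\ge1$, apply that claim to the lowest part in successive blocks of length $\ell_{k_0}+1$, and choose $u_{s,a}$ to have product $a$. The substitution of Lemma~\ref{lem:peel} then preserves products, and induction on $m$ applies to the upper layers.

\emph{The language.} For each $a\in G$ choose a nonempty word $u_a$ over the alphabet of $\lang$ with syntactic image $a$. This is possible because $G$ is nontrivial. Let $\lambda$ be the largest of their lengths, and fix $b\ne1$ in $G$. By the definition of the syntactic monoid, there are words $\alpha$ and $\beta$ such that exactly one of $\alpha u_1\beta$ and $\alpha u_b\beta$ lies in $\lang$.

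Suppose that a stack as in the lemma has $T\ge|\alpha|+|\beta|+\lambda(N+1)$. Start it in its error-free state after $\alpha$, and let the letter $a$ act as the word $u_a$. This is a bounded program over $G$ of length $N$. Take colliding words with products $1$ and $b$, expand them, and place them between $\alpha$ and $u_1\beta$. The two resulting words have length at most $T$, the same last letter, and runs with the same final state. Exactly one of them lies in $\lang$, which is a contradiction. Hence
\[
T<|\alpha|+|\beta|+\lambda(N+1)\le C^LS^{m+1}
\]
for a constant $C$ that depends only on $\lang$.
\end{proof}

\end{document}
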